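# Quantum Maximal Correlation Above One and the Communication Cost of Mixed-State Entanglement Dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical correlation coefficient is at most one. George and Tomamichel defined quantum maximal correlation coefficients $\mu_f$, indexed by operator monotone functions, and proved the same bound when $f$ dominates the geometric mean. For every other standard $f$ the bound fails, and we ask what its failure means. We show that if $\mu_f(\rho)>1$, then preparing $\rho^{\otimes n}$ from unlimited ebits requires unbounded communication, at any fixed error below one. This follows from a dichotomy for all finite-dimensional states: the communication cost is zero or tends to infinity. For pure states, a nonzero cost is known to be of order $\sqrt n$. Mixed states behave differently. The cost of a full-rank state is either $\Theta(\sqrt n)$ or $O(n^{1/4})$, and a single-copy criterion determines which. For every $k$, an open set of two-qubit states has a cost that is unbounded but $O(n^{1/2k})$. For dephased two-qubit pure states we locate both transitions exactly, and at the second the cost is $\Omega(n^{1/6})$ and $O(n^{1/4})$. The exact growth in the intermediate regime remains open.

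## I. Introduction

A measure of correlation limits a task when it cannot increase under the allowed operations and its value on the resource is smaller than on the target. The classical maximal correlation coefficient works this way for local operations on arbitrarily many copies of a distribution [2]. It says nothing when the resource is perfect shared randomness. That resource has the largest possible coefficient, one, and generates every joint distribution.

In quantum information theory, Beigi [3] introduced an analogous coefficient, and George and Tomamichel [1] placed it in a family indexed by operator monotone functions $f$. Every coefficient $\mu_f$ in their family satisfies data processing. They prove $\mu_f\le1$ for $f(x)\ge\sqrt x$ and note that their argument does not cover smaller $f$. A two-qubit calculation shows that the remaining standard coefficients do exceed one, although they equal one on any number of ebits. This suggests the following question.

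*What does a state with $\mu_f>1$ have that unlimited ebits lack, and how much communication makes up the difference?*

Let $Q_\varepsilon(\rho,n)$ be the number of qubits that Alice and Bob must exchange to prepare $\rho_{AB}^{\otimes n}$ within trace distance $\varepsilon$ when ebits are free. For pure states this is the cost of entanglement dilution. It vanishes if the nonzero Schmidt coefficients are equal, and otherwise it is $\Theta(\sqrt n)$ at small fixed error [4]–[6]. Diluting a purification gives $O(\sqrt n)$ for every mixed state. However, a protocol may choose any purification of $\rho^{\otimes n}$, so the pure-state lower bounds do not carry over.

This paper shows that $\mu_f>1$ always forces the cost to diverge, and that the divergence can be much slower than $\sqrt n$.

### A. Overview of Paper and Results

Throughout, states are finite-dimensional and $\varepsilon\in(0,1)$ is fixed. Implied constants may depend on $\rho$ and $\varepsilon$.

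In Section II, we determine which coefficients exceed one and introduce our main tool. We evolve a purification of $\rho$ under its own entanglement Hamiltonian and follow the marginal on $AB$. The *modular order* $k(\rho)$ measures how stationary this marginal can be made by choosing the purification.

In Section III, we show that the modular order decides whether the square-root law holds for a full-rank state.

> **Result 1** (Thm. 12, simplified). If $k(\rho)=1$, then $Q_\varepsilon(\rho,n)=\Theta(\sqrt n)$. If $\rho$ has full rank and $k(\rho)\ge k$, then $Q_\varepsilon(\rho,n)=O(n^{1/2k})$. Hence no full-rank state has an exponent strictly between $1/4$ and $1/2$.

In Section IV, we obtain the operational meaning of $\mu_f>1$.

> **Result 2** (Thm. 13, simplified). For every state, either $Q_\varepsilon(\rho,n)=0$ for all $n$ or $Q_\varepsilon(\rho,n)\to\infty$. The second case holds whenever $\mu_f(\rho^{\otimes m})>1$ for some standard $f$ and some $m$.

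In Section V, we study the dephased pure states
$$\rho_z=p|00\rangle\langle00|+q|11\rangle\langle11|+z\big(|00\rangle\langle11|+|11\rangle\langle00|\big),\tag{1}$$
where $p>q>0$, $p+q=1$ and $0\le z\le\sqrt{pq}$.

> **Result 3** (Thm. 17, simplified). There is an explicit $z_*\in(q,\sqrt{pq})$ for which the cost of $\rho_z$ is as follows.
>
> | Coherence | $Q_\varepsilon(\rho_z,n)$ |
> |---|---|
> | $z\le q$ | $0$ |
> | $q<z<z_*$ | unbounded and $O(n^{1/4})$ |
> | $z=z_*$ | $\Omega(n^{1/6})$ and $O(n^{1/4})$ |
> | $z>z_*$ | $\Theta(\sqrt n)$ |
>
> For each $k$, the cost is $O(n^{1/2k})$ when $z$ is close enough to $q$. It is nonzero exactly when the harmonic-mean coefficient exceeds one on some tensor power of $\rho_z$.

All lower bounds allow two-way quantum communication. The new protocols use one classical message.

### B. Relation to Previous Work

The $O(\sqrt n)$ dilution protocol is due to Lo and Popescu [4]. The matching lower bound is due to Hayden and Winter [5] and Harrow and Lo [6]. We use the entanglement spread of [5], which is surveyed in [7]. Coudron and Harrow [8] and George and Chitambar [9] study conversions between pure states with little or no communication.

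For mixed targets, Terhal et al. [10] determine the number of ebits needed under sublinear communication, and [11] treats this problem in infinite dimension. Our question concerns the communication itself. Vidick and Wehner [12] show that ebits are not a universal resource when there is no communication. To our knowledge, no state was previously known whose cost is unbounded and $o(\sqrt n)$.

Several ingredients come from elsewhere. The condition $z\le q$ is an instance of a Hillery–Zubairy inequality [13], and the same threshold appears in Lami's uniform coherence of formation [14]. The two-sided estimate in Lemma 6 is familiar from the operator space Grothendieck inequality [15]. Our lower bounds adapt the virial argument of spectral theory [16]. We also use monotonicity of modular operators [17], concentration-compactness [18], and rejection sampling as in remote state preparation [19]. The constant $\tau$ in Section V also governs the entangling rate of two-qubit Hamiltonians [20].

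## II. Maximal Correlation Above One and Modular Curves

In this section, we define the cost, show that $\mu_f>1$ rules out preparation without communication, and relate protocols to entanglement Hamiltonians.

### A. Preliminaries

As in [1], an operator monotone $f$ is *standard* if $f(1)=1$ and $xf(1/x)=f(x)$. Examples are $f_{GM}(x)=\sqrt x$ and $f_{HM}(x)=2x/(1+x)$. Let $P_f(a,b)=bf(a/b)$, extended continuously to $a,b\ge0$. In the eigenbasis of a state $\sigma$ with eigenvalues $\lambda_j$, set
$$\langle X,X\rangle_{f,\sigma}=\sum_{j,l}P_f(\lambda_j,\lambda_l)|X_{jl}|^2 .$$
Then $\mu_f(\rho)$ is the supremum of $|\mathrm{Tr}[\rho\,X\otimes Y]|$ over Hermitian $X,Y$ of mean zero with $\langle X,X\rangle_{f,\rho_A}=\langle Y,Y\rangle_{f,\rho_B}=1$.

**Definition 4.** A protocol starts from any finite number of ebits. The parties apply local isometries and exchange qubits over any fixed number of rounds, and then discard local registers $A',B'$. The cost $Q_\varepsilon(\rho,n)$ is the least number of qubits exchanged by a protocol whose output $\omega$ satisfies $\frac12\|\omega-\rho^{\otimes n}\|_1\le\varepsilon$. We call $\rho$ *free* if $Q_\varepsilon(\rho,1)=0$ for every $\varepsilon>0$.

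Ebits give shared randomness and maximally entangled states of any rank, to arbitrary accuracy and without communication. So separable states are free. Tensor powers of free states are also free.

An operator $W$ on $AB$ is *centered* if $\mathrm{Tr}[\rho W]=0$. We write $W_i$ for its action on the $i$th pair, and $\overline W=\frac1n\sum_iW_i$. The letters $C,c$ denote positive constants that may change between lines.

### B. The Coefficients that Exceed One

**Proposition 5.** Let $f$ be standard.

1. $\mu_f\le1$ on all states if and only if $f\ge f_{GM}$.
2. The set of states on $AB$ with $\mu_f\le1$ is closed and contains every free state.

*Proof.* In Item 1, sufficiency is [1, Thm. 35]. If $f(r)<\sqrt r$, take $\sqrt p|00\rangle+\sqrt q|11\rangle$ with $p/q=r$. The observables $X=Y=|0\rangle\langle1|+|1\rangle\langle0|$ give $\mu_f\ge\sqrt{pq}/P_f(p,q)>1$.

For Item 2, the condition $\mu_f\le1$ says that every squared covariance is at most the product of the two $f$-variances. Both sides are continuous in $\rho$ because $P_f$ is continuous. On a maximally entangled state the condition is the Cauchy–Schwarz inequality. Finally, $\mu_f$ cannot increase under local channels [1, Thm. 26]. ∎

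### C. Modular Curves

Let $\xi=\sum_j\sqrt{\lambda_j}\,|j\rangle|j\rangle$ be a unit vector shared by Alice and Bob, with all $\lambda_j>0$. Its *entanglement Hamiltonian* is Alice's operator $H=\sum_jh_j|j\rangle\langle j|$, where $h_j=-\ln\lambda_j$. Bob's copy is $H'$. We regard $H$ as a random variable, with $\mathbb EF=\sum_j\lambda_jF(h_j)$, and we may subtract a common constant from the $h_j$.

For a joint operator $G$, define
$$\kappa_G(j,l)=\sqrt{\lambda_j\lambda_l}\,\langle jj|G|ll\rangle,\qquad x=h_j-h_l .$$
Unlabelled sums run over $(j,l)$. Thus $\langle\xi|F_1(H)GF_2(H)|\xi\rangle=\sum F_1(h_j)F_2(h_l)\kappa_G$.

**Lemma 6.** For an operator $a$ of Alice and an operator $b$ of Bob,
$$\sum e^{x/2}|\kappa_{a\otimes b}|\le\|a\xi\|\|b\xi\|,\qquad \sum e^{-x/2}|\kappa_{a\otimes b}|\le\|a^*\xi\|\|b^*\xi\|.\tag{2}$$
Consequently $\sum e^{|x|/2}|\kappa_{a\otimes b}|\le2\|a\|\|b\|$, and
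$$\sum|x||\kappa_{a\otimes b}|\le4\|b\|\|a\|^{3/4}\min\{\|a\xi\|,\|a^*\xi\|\}^{1/4}.\tag{3}$$

*Proof.* The sums in (2) are $\sum\lambda_l|a_{jl}||b_{jl}|$ and $\sum\lambda_j|a_{jl}||b_{jl}|$, so Cauchy–Schwarz applies. For (3), use $|x|\le2(e^{x/4}+e^{-x/4})$ and interpolate between the bounds in (2) by Hölder's inequality. ∎

**Definition 7.** For a unit vector $\xi$ on $AA':BB'$, with $A',B'$ of any finite dimension, let
$$\sigma_\xi(t)=\mathrm{Tr}_{A'B'}\big[e^{-itH}|\xi\rangle\langle\xi|e^{itH}\big].$$
The set $\mathcal C$ of *modular curves* is the closure of these functions under locally uniform convergence on $\mathbb R$. The *modular order* $k(\rho)$ is the supremum of the integers $k\ge1$ for which some $\sigma\in\mathcal C$ satisfies $\sigma(t)=\rho+O(t^k)$ as $t\to0$.

We have $\mathrm{Tr}[W\sigma_\xi(t)]=\sum e^{itx}\kappa_W$. By Lemma 6, these functions are analytic on $|\mathrm{Im}\,t|<1/2$, with a bound independent of $\xi$. Montel's theorem shows that $\mathcal C$ is compact, that its members are analytic, and that convergence in $\mathcal C$ includes all derivatives. The set $\mathcal C$ is also convex, since both parties can hold a flag that selects the vector.

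The next lemma says that measuring $H$ coarsely has the same effect as averaging over the curve. Let $\mathrm{Fej}_w(t)=(1-\cos wt)/(\pi wt^2)$. This probability density has Fourier transform $(1-|x|/w)_+$ and mass at most $4/(\pi wT)$ outside $[-T,T]$.

**Lemma 8.** The state $\int\mathrm{Fej}_w(t)\,\sigma_\xi(t)^{\otimes n}dt$ is a mixture of marginals of pure states with $\lambda_{\max}/\lambda_{\min}\le e^w$.

*Proof.* Let $H$ belong to $\Xi=\xi^{\otimes n}$, and put $\Xi_y=\mathbb 1[y\le H\le y+w]\,\Xi$. Passing from $|\Xi\rangle\langle\Xi|$ to $\frac1w\int|\Xi_y\rangle\langle\Xi_y|\,dy$ multiplies the $(j,l)$ entry by $(1-|x|/w)_+$. So does averaging the evolution $e^{-itH}$ against $\mathrm{Fej}_w$. That evolution acts on the copies independently. ∎

**Proposition 9.** A state $\rho$ is free if and only if the constant curve $\rho$ lies in $\mathcal C$.

*Proof.* Maximally entangled vectors have constant curves, which gives one direction. For the other, choose $\xi$ with $\|\sigma_\xi(t)-\rho\|_1\le\eta$ for $|t|\le\eta^{-2}$. Apply Lemma 8 with $n=1$ and $w=\eta$. The mixture is within $O(\eta)$ of $\rho$, and each of its pure states is within $O(\eta)$ of a maximally entangled state. ∎

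### D. From Protocols to Purifications

The *spread* $K(\Omega)$ of a unit vector is its Schmidt rank times its largest Schmidt probability. Transferring a $d$-dimensional system multiplies the spread by at most $d^2$ [5, Eq. (3)]. The following variant of [5, Lemma 5] is proved in Appendix A.

**Lemma 10.** If $|\langle\Omega|\xi\rangle|\ge\gamma>2\delta>0$, then the entanglement Hamiltonian of $\xi$ lies in some interval of length $\ln(K(\Omega)/\delta^4)$ with probability at least $(\gamma-2\delta)^2$.

Call a vector on $A^nA':B^nB'$ *symmetric* if every permutation of the pairs fixes it when accompanied by suitable unitaries on $A'$ and $B'$. These local symmetries commute with $H$.

**Lemma 11.** There is a symmetric purification $\xi$ of $\rho^{\otimes n}$ such that, after shifting $H$,
$$\Pr[|H|\le w]\ge\beta:=\tfrac19(1-\varepsilon)^2\quad\text{whenever}\quad w\ge Q_\varepsilon(\rho,n)+2\ln\tfrac3{1-\varepsilon}.$$
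For every operator $W$ on $AB$ and every bounded $F$,
$$\sum F(h_j)\kappa_{W_1}=\mathrm{Tr}[\rho W]\,\mathbb EF+O\big(\|W\|\|F\|_\infty n^{-1/2}\big),\tag{4}$$
and the same holds with $F(h_l)$.

*Proof.* The final vector $\Omega$ of an optimal protocol has spread at most $4^{Q_\varepsilon(\rho,n)}$. After enlarging $A'$, Uhlmann's theorem gives a purification $\zeta$ of $\rho^{\otimes n}$ with overlap at least $\gamma=1-\varepsilon$. Apply Lemma 10 with $\delta=\gamma/3$. The vector $\xi=(n!)^{-1/2}\sum_\pi\pi\zeta\otimes|\pi\rangle|\pi\rangle$ is symmetric, and its $H$ has the same law up to a shift.

By symmetry, the left side of (4) is $\langle\xi|F(H)\overline W|\xi\rangle$. Independence gives $\|(\overline W-\mathrm{Tr}[\rho W])\xi\|\le\|W\|/\sqrt n$, and likewise for $W^*$. ∎

## III. The Square-Root Law and the Gap Below It

In this section, we show that a stationary modular curve gives a cheaper protocol, and that the absence of one forces the square-root law. We write $\sigma\ll\rho$ for inclusion of supports.

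> **Theorem 12.**
> 1. Suppose $\sigma\in\mathcal C$ satisfies $\sigma(t)=\rho+O(t^k)$ and $\sigma(t)\ll\rho$ for all real $t$. Then $Q_\varepsilon(\rho,n)=O(n^{1/2k})$, using one classical message.
> 2. If $k(\rho)=1$, then $Q_\varepsilon(\rho,n)=\Theta(\sqrt n)$.
>
> In particular, a full-rank state costs $\Theta(\sqrt n)$ if $k(\rho)=1$ and $O(n^{1/4})$ otherwise.

*Proof of Item 1.* The divergence $\chi^2(t)=\mathrm{Tr}[\rho^{-1}(\sigma(t)-\rho)^2]$ is $O(t^{2k})$. This divergence bounds the squared trace norm [21, Lemma 5], and $1+\chi^2$ is multiplicative. Hence
$$\|\sigma(t)^{\otimes n}-\rho^{\otimes n}\|_1^2\le(1+\chi^2(t))^n-1\le(\varepsilon/4)^2\qquad\text{for }|t|\le T:=cn^{-1/2k}.$$
Choose $\xi$ with $\|\sigma_\xi(t)-\sigma(t)\|_1\le\varepsilon/4n$ on $[-T,T]$, and put $w=8/(\varepsilon T)$. The mixture in Lemma 8 is then within trace distance $\varepsilon/2$ of $\rho^{\otimes n}$.

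The parties select one of its pure states by shared randomness. They take $N=\lceil e^w\ln(4/\varepsilon)\rceil$ maximally entangled states of the same Schmidt rank. Alice applies the filter $\sum_j\sqrt{\lambda_j/\lambda_{\max}}\,|j\rangle\langle j|$ to each. Every attempt succeeds with probability at least $e^{-w}$, so all fail with probability at most $\varepsilon/4$. She sends the index of a success, using $\lceil\log_2N\rceil=O(n^{1/2k})$ bits. ∎

*Proof of Item 2.* The upper bound is [4], applied to a purification. Suppose $Q_\varepsilon(\rho,n)=o(\sqrt n)$ along a subsequence. Take $\xi$ and the least admissible $w$ from Lemma 11. Choose $R\ge w$ with $R\to\infty$ and $R=o(\sqrt n)$. Let
$$u(h)=(1-|h|/2R)_+,\qquad g(h)=\int_0^hu .$$
Then $|g|\le R$ and $\mathbb Eu\ge\beta/2$.

Mix the unnormalized vectors $\mathbb 1[u(H)>y]\,\xi$ uniformly over $y\in(0,1)$, normalize, and keep the first pair. By convexity, this gives $\sigma_n\in\mathcal C$ with
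$$\mathbb Eu\cdot\mathrm{Tr}[W\sigma_n(t)]=\sum u_{jl}\,e^{itx}\kappa_{W_1},\qquad u_{jl}=\min\{u(h_j),u(h_l)\}.$$
We have $|u_{jl}-u(h_j)|\le|x|/2R$ and $|xu_{jl}-g(h_j)+g(h_l)|\le x^2/2R$. For centered $W$, Lemma 6 and (4) therefore give
$$\mathrm{Tr}[W\sigma_n(0)]=O(n^{-1/2}+R^{-1}),\qquad \mathrm{Tr}[W\sigma_n'(0)]=O(Rn^{-1/2}+R^{-1}).$$
All curves have unit trace, so a limit point satisfies $\sigma(0)=\rho$ and $\sigma'(0)=0$. This contradicts $k(\rho)=1$. ∎

## IV. Bounded Communication Implies Zero Communication

In this section, we prove a lower bound that needs no assumption on the rank or the modular order.

> **Theorem 13.** If $\rho$ is not free, then $Q_\varepsilon(\rho,n)\to\infty$ for every $\varepsilon\in(0,1)$. In particular, this holds if $\mu_f(\rho^{\otimes m})>1$ for some standard $f$ and some $m$.

The second claim follows from the first and Proposition 5. The cost is nondecreasing in $n$, so for the rest of the section we assume that it is bounded. We will construct the constant curve $\rho$.

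The last proof used that $\xi$ is nearly an eigenvector of $\overline W$, so commutators with $\overline W$ have small expectation. This made one derivative vanish. To repeat the argument, we need evolved observables on different pairs to commute, which an arbitrary purification does not guarantee. We recover commutation in a limit by handing more and more of Alice's systems to Bob.

### A. Moving the Cut

For $S\subseteq\{1,\dots,n\}$, *cut $S$* gives Alice $A'$ and the systems $A_i$ with $i\notin S$. Bob holds everything else. *Cut $m$* refers to $S=\{n-m+1,\dots,n\}$, and $H_m$ is its entanglement Hamiltonian.

**Lemma 14.** Along a subsequence, there are symmetric unit vectors $\xi_n$ with the following properties.

1. $\|\overline W\xi_n\|\to0$ for every centered Hermitian $W$.
2. For all $m$ and $\eta>0$ there is $L$ such that, for large $n$, $H_m$ lies in some interval of length $L$ with probability at least $1-\eta$.

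*Proof.* Let $\zeta_n$ be the purifications of Lemma 11. Pass to a subsequence on which the laws of $H$ converge vaguely to a measure of mass $\beta'\ge\beta$. Choose $R_n\to\infty$ slowly enough that $\Pr[|H|\le R_n]$ and $\Pr[|H|\le2R_n]$ both tend to $\beta'$. Split $\zeta_n=\zeta^0+\zeta^1+\zeta^2$ according to whether $|H|$ lies in $[0,R_n]$, $(R_n,2R_n]$ or $(2R_n,\infty)$. Set $\xi_n=\zeta^0/\|\zeta^0\|$. Then
$$\|\overline W\zeta^0\|^2=\langle\zeta^0|\overline W^2\zeta_n\rangle-\langle\zeta^0|\overline W^2\zeta^1\rangle-\langle\zeta^0|\overline W^2\zeta^2\rangle .$$
The first two terms tend to zero because $\|\overline W\zeta_n\|$ and $\|\zeta^1\|$ do. The third involves only $|x|>R_n$, so it is $O(e^{-R_n/2})$ by Lemma 6. This proves Item 1.

The laws of $H$ under $\xi_n$ are tight. Truncating to $|H|\le R$, with $R$ fixed and large, gives a vector with overlap arbitrarily close to one. Its spread across cut $m$ is at most $d_A^{2m}e^{2R}$. Lemma 10 gives Item 2. ∎

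Fix a cut, and let $\Pi$ project onto the support of Alice's marginal. For $\phi\in C_c^\infty(\mathbb R)$, write $\phi(x)=\int\hat\phi(t)e^{itx}dt$ and $\phi^\dagger(x)=\overline{\phi(-x)}$. For an operator $a$ of Alice, define
$$a(\phi)=\sum\phi(x)a_{jl}|j\rangle\langle l|=\int\hat\phi(t)\,e^{itH}\Pi a\Pi e^{-itH}dt .$$
The two expressions give
$$\|a(\phi)\|\le\|\hat\phi\|_1\|a\|,\qquad \|a(\phi)\xi_n\|\le\|a\|\sup_x|\phi(x)|e^{x/2},\tag{5}$$
as well as $a(\phi)^*=a^*(\phi^\dagger)$ and $i[H,a(\phi)]=a(ix\phi)$.

Bob's transpose of $a(e^{x/2}\phi)$ acts on $\xi_n$ exactly as $a(\phi)$ does. We call it the *mirror* of $a(\phi)$. Its norm is bounded independently of $n$ and of the cut.

Fix a free ultrafilter on the subsequence, and let $\mathcal H$ be the ultraproduct of the Hilbert spaces. Bounded sequences of vectors and operators define vectors and operators on $\mathcal H$, and inner products are ultralimits in $n$. Write $\xi=(\xi_n)$. For Hermitian $X$ on $A$, let $X_i^m(\phi)$ denote $X_i(\phi)$ formed at cut $m$. The following lemma is proved in Appendix B.

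**Lemma 15.** Let $a^m=X_i^m(\phi)$ and $b^m=Z_{i'}^m(\psi)$, where $X,Z$ are Hermitian and $i\ne i'$. As $m\to\infty$, the vectors $a^m\xi$ and $a^mb^m\xi$ converge in $\mathcal H$, and $[a^m,b^m]\xi\to0$.

### B. Establishing Theorem 13

Fix a centered Hermitian $W=\sum_\alpha X_\alpha\otimes Y_\alpha$ with Hermitian factors. Define
$$W_i^m(\phi)=\sum_\alpha (X_\alpha)_i^m(\phi)\,(Y_\alpha)_i,\qquad v_i(\phi)=\lim_mW_i^m(\phi)\xi .$$
By symmetry, $\langle v_i(\psi)|v_{i'}(\phi)\rangle$ depends on the indices only through whether $i=i'$. The averages $\frac1N\sum_{i\le N}v_i(\phi)$ therefore converge to a vector $v(\phi)$, and
$$\langle v(\psi)|v(\phi)\rangle=\langle v_1(\psi)|v_2(\phi)\rangle .$$
Commutation in Lemma 15 gives $\|v(\phi)\|=\|v(\phi^\dagger)\|$. With (5), this yields
$$\|v(\phi)\|\le C\min_\pm\ \sup_x|\phi(x)|e^{\pm x/2}.\tag{6}$$

Choose an even $\theta\ge0$ in $C_c^\infty(-1,1)$ whose integer translates $\theta_\ell(x)=\theta(x-\ell)$ sum to one. Put
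$$\phi_{r,\Lambda}(x)=(ix)^r\sum_{|\ell|\le\Lambda}\theta_\ell(x).$$
Then $\phi_{r,\Lambda}^\dagger=\phi_{r,\Lambda}$. By (6), the limit $\mathbf d_r=\lim_\Lambda v(\phi_{r,\Lambda})$ exists. It plays the role of the $r$th derivative of the evolved empirical mean.

**Lemma 16.** $\mathbf d_r=0$ for all $r\ge0$.

*Proof.* The vector $\mathbf d_r$ lies in the closed span of the $v(\psi)$ with $\psi=\psi^\dagger$. So it suffices to show that it is orthogonal to each of them. Fix such a $\psi$.

*Base case.* By Lemma 14 and symmetry, the vectors $W_i\xi$ are mutually orthogonal. Their overlaps with $W_1^m(\psi)\xi$ are equal for all $i\ge2$, and hence zero. Using mirrors, write $W_1^m(\psi)\xi=y\xi$, where $y$ is a uniformly bounded operator of Bob at cut $m$. By Lemma 6,
$$\big\langle y\xi\,\big|\,\big(W_2-W_2^m(\phi_{0,\Lambda})\big)\xi\big\rangle=\lim_n\sum(1-\phi_{0,\Lambda}(x))\,\kappa_{y^*W_2}=O(e^{-\Lambda/2}).$$
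Letting $m\to\infty$ and then $\Lambda\to\infty$ gives $\langle v(\psi)|\mathbf d_0\rangle=0$.

*Inductive step.* Suppose $\mathbf d_r=0$. Let $m'\ge m$, and let $g$ be a real 1-Lipschitz function, possibly depending on $n$. Define
$$D_{m,m'}(g,\phi)=\lim_n\,i\,\langle\xi_n|\big[g(H_m),\,W_1^{m'}(\psi)W_2^{m'}(\phi)\big]|\xi_n\rangle .$$
This is a fixed finite sum of terms $i\sum(g(h_j)-g(h_l))\kappa_{a\otimes b}$, taken at cut $m$. In each term $b$ is bounded and $a$ has the form $X_1^{m'}(\psi)Z_2^{m'}(\phi)$. So (3) applies. We proceed in four steps.

(i) *Large frequencies are negligible.* Take $\phi=(ix)^r\theta_\ell$. Then $\|a\|\le C(1+|\ell|)^r$. For $\ell\le0$, (5) gives $\|a\xi_n\|\le C(1+|\ell|)^re^{-|\ell|/2}$. For $\ell>0$, the same bound holds for $\|a^*\xi_n\|$, as we see by replacing $X_1^{m'}(\psi)$ with its mirror. Summing (3) over $\ell$ gives
$$|D_{m,m'}(g,\phi_{r,\Lambda'})-D_{m,m'}(g,\phi_{r,\Lambda})|\le Ce^{-\Lambda/9}\qquad(\Lambda'\ge\Lambda),$$
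with $C$ independent of $m,m',g,\Lambda,\Lambda'$.

(ii) *Bounded $g$.* Suppose $|g|\le L$. By symmetry, we may replace $W_2^{m'}(\phi_{r,\Lambda'})$ with its average $M$ over pairs $2,\dots,N+1$. Both $M$ and $V=W_1^{m'}(\psi)$ are Hermitian, so
$$|D_{m,m'}(g,\phi_{r,\Lambda'})|\le L\big(\|VM\xi\|+\|MV\xi\|\big).$$
Let $m'\to\infty$, use Lemma 15 to commute $M$ and $V$, and then let $N\to\infty$. The right side is then at most $CL\|v(\phi_{r,\Lambda'})\|$. This tends to zero as $\Lambda'\to\infty$, because $\mathbf d_r=0$. With (i), we obtain
$$\limsup_{m'}|D_{m,m'}(g,\phi_{r,\Lambda})|\le Ce^{-\Lambda/9}.\tag{7}$$

(iii) *The identity function.* Take the intervals $I_n$ from Item 2 of Lemma 14. Let $g$ be the nearest-point map onto $I_n$, shifted to take values in $[0,L]$. Then
$$|x-g(h_j)+g(h_l)|\le|x|\big(\mathbb 1[h_j\notin I_n]+\mathbb 1[h_l\notin I_n]\big).$$
Apply (3) to $Ea$ and $aE$, where $E=\mathbb 1[H_m\notin I_n]$. It shows that replacing $g$ with $\mathrm{id}$ changes $D_{m,m'}(g,\phi_{r,\Lambda})$ by at most $C_\Lambda\eta^{1/8}$. Since $\eta$ is arbitrary, (7) holds for $g=\mathrm{id}$.

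(iv) *Matching the cuts.* Apply (3) to the difference of the operators $a$ formed at cuts $m'$ and $m$. By Lemma 15, for fixed $\phi$,
$$\sup_{m'\ge m}|D_{m,m'}(\mathrm{id},\phi)-D_{m,m}(\mathrm{id},\phi)|\to0\qquad(m\to\infty).$$
The Leibniz rule gives
$$\lim_mD_{m,m}(\mathrm{id},\phi_{r,\Lambda})=\langle v(ix\psi)|v(\phi_{r,\Lambda})\rangle+\langle v(\psi)|v(\phi_{r+1,\Lambda})\rangle .$$
By (7), this is $O(e^{-\Lambda/9})$. Letting $\Lambda\to\infty$ gives $\langle v(\psi)|\mathbf d_{r+1}\rangle=0$. ∎

*Proof of Theorem 13.* At cut $m$, the vector $\xi_n$ defines a modular curve for the first pair. Let $\sigma_m\in\mathcal C$ be its ultralimit, and let $\sigma$ be a limit point of the $\sigma_m$. By Lemma 6,
$$\mathrm{Tr}[W\sigma_m^{(r)}(0)]=\langle\xi|W_1^m(\phi_{r,\Lambda})\xi\rangle+O(e^{-\Lambda/4}),$$
uniformly in $m$. Hence $\mathrm{Tr}[W\sigma^{(r)}(0)]=\langle\xi|\mathbf d_r\rangle=0$ for all $r\ge0$ and all centered Hermitian $W$. The curve $\sigma$ is analytic and has unit trace, so it is the constant $\rho$. By Proposition 9, $\rho$ is free. ∎

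## V. Dephased Two-Qubit States

In this section, we show that all three regimes occur in the family (1), and we compute their boundaries.

Let $\tau\approx1.1997$ be the positive solution of $\tau\tanh\tau=1$. The function $e^{2s}(s-1)/(s+1)$ is increasing for $s>0$ and equals one at $\tau$. We may therefore define $s>\tau$ and $z_*$ by
$$e^{2s}\frac{s-1}{s+1}=\frac pq,\qquad z_*=\sqrt{pq\,\frac{\tau^2-1}{s^2-1}}.$$
Since $(\tau^2-1)\sinh^2\tau=1$, this is equivalent to
$$p=z_*e^s(s-1)\sinh\tau,\qquad q=z_*e^{-s}(s+1)\sinh\tau.\tag{8}$$
From $s>\tau$ we get $q<z_*<\sqrt{pq}$.

> **Theorem 17.**
> 1. $\rho_z$ is free if and only if $z\le q$. This holds if and only if $\mu_{HM}(\rho_z^{\otimes m})\le1$ for all $m$.
> 2. If $q<z\le z_*$, then $Q_\varepsilon(\rho_z,n)$ tends to infinity and is $O(n^{1/4})$. It is $O(n^{1/2k})$ if also $z-q\le q(p-q)(4k)^{-k}$.
> 3. If $z>z_*$, then $Q_\varepsilon(\rho_z,n)=\Theta(\sqrt n)$.
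> 4. $Q_\varepsilon(\rho_{z_*},n)=\Omega(n^{1/6})$.

> **Corollary 18.** For every $k\ge2$, there is a nonempty open set of two-qubit states with $\mu_{HM}>1$ whose cost tends to infinity and is $O(n^{1/2k})$.

### A. The Two Thresholds

*Proof of Item 1.* For $z\le q$, the state is a mixture of a Bell state, of weight $2z$, with $|00\rangle$ and $|11\rangle$. So it is free. For any $z$, the observables $X=Y=|0^m\rangle\langle1^m|+|1^m\rangle\langle0^m|$ give
$$\mu_{HM}(\rho_z^{\otimes m})\ge\frac{z^m}{P_{HM}(p^m,q^m)}\ge\frac12\Big(\frac zq\Big)^m.\tag{9}$$
Proposition 5 completes the proof. ∎

*Proof of Item 2.* Divergence follows from Item 1 and Theorem 13. For the upper bounds, let $\nu$ be a finitely supported signed measure with
$$\int e^{x/2}d|\nu|\le p,\qquad\int e^{-x/2}d|\nu|\le q.\tag{10}$$
Mix the unnormalized vectors $|\nu(x)|^{1/2}\big(e^{x/4}|00\rangle+\mathrm{sgn}\,\nu(x)\,e^{-x/4}|11\rangle\big)$, and place the remaining weight on $|00\rangle$ and $|11\rangle$. The resulting modular curve is supported on the span of $|00\rangle,|11\rangle$. Its diagonal is $(p,q)$ and its off-diagonal entry is $\int e^{itx}d\nu$. If $\nu$ has mass $z<\sqrt{pq}$ and its moments of orders $1,\dots,k-1$ vanish, Theorem 12 gives cost $O(n^{1/2k})$.

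For $k=2$, put $x_1=2(s-\tau)$ and $x_2=2(s+\tau)$, and define
$$\nu_*=\frac{z_*}{2\tau}\big((s+\tau)\delta_{x_1}-(s-\tau)\delta_{x_2}\big).$$
This measure has mass $z_*$ and first moment zero. By (8) and $\cosh\tau=\tau\sinh\tau$, it satisfies (10) with equality. Scaling it down covers every $z\le z_*$.

For general $k$, let $\nu_k$ have Fourier transform $1-(1-e^{i\ell t})^k$, where $e^{\ell/2}=3k$. It has unit mass and the required vanishing moments. Its two integrals in (10) are
$$m_+=(1+3k)^k-1\le(4k)^k,\qquad m_-=\big(1+\tfrac1{3k}\big)^k-1<\tfrac12 .$$
Under the stated condition on $z$, the measure $(2q-z)\delta_0+2(z-q)\nu_k$ has mass $z$ and satisfies (10). ∎

*Proof of Item 3.* Strict convexity gives $2\cosh(y/2)/\sinh\tau\ge|y|$, with equality only at $y=\pm2\tau$. Put $\alpha_\pm=e^{\mp s}/\sinh\tau$. Taking $y=x-2s$, we find
$$\Gamma(x,\vartheta):=\alpha_+e^{x/2}+\alpha_-e^{-x/2}+(x-2s)\vartheta\ge0\qquad(|\vartheta|\le1).\tag{11}$$
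The only zeros are $(x_1,1)$ and $(x_2,-1)$. By (8), $\alpha_+p+\alpha_-q=2sz_*$.

Let $X=|1\rangle\langle0|$ and $G=X\otimes X$. For any $\xi$, (2) and (11) give
$$\mathrm{Re}\sum(2s-x)\kappa_G\le\alpha_+\|X_A\xi\|\|X_B\xi\|+\alpha_-\|X_A^*\xi\|\|X_B^*\xi\| .$$
Both sides are continuous functions of $\sigma_\xi(0)$ and $\sigma_\xi'(0)$, so the inequality extends to $\mathcal C$. For a curve with $\sigma(0)=\rho_z$ and $\sigma'(0)=0$, it reads $2sz\le2sz_*$. Thus $k(\rho_z)=1$ when $z>z_*$, and Theorem 12 applies. ∎

*Proof of Corollary 18.* Take $(p,q,z)$ proportional to $(m_+,m_-,1)$. The measure $z\nu_k$ shows that $k(\rho_z)\ge k$, and (9) gives $\mu_{HM}(\rho_z)\ge1/(2m_-)>1$.

Consider $(1-\delta)\rho_z+\delta\omega$, where $\omega$ ranges over the interior of the separable states. These states have full rank and form an open set. Their modular order is at least $k$, by Proposition 9 and convexity of $\mathcal C$. For small $\delta$ they have $\mu_{HM}>1$, by Proposition 5. Now apply Theorems 12 and 13. ∎

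### B. The Critical State

At $z=z_*$, a cheap protocol must nearly saturate (11). We show that this is incompatible with a narrow distribution of $H$.

*Proof of Item 4 of Theorem 17.* Take $\xi$ from Lemma 11, and let $w$ be the least admissible value that is at least $w_0$. Put
$$R=Lw,\qquad\delta=n^{-1/2},\qquad\eta=R\delta+R^{-2}.$$
The constants $L,w_0\ge2$ will be chosen last, and implied constants do not depend on them. We may assume $\eta\le1$, since otherwise $w\ge\sqrt n/2L$.

Write $\kappa=\kappa_{G_1}$, $h=h_l$, $h'=h_j=h+x$ and $\mathrm{Re}\,\kappa=\vartheta|\kappa|$. By (4), for bounded real $F$,
$$\sum F(h)\,\mathrm{Re}\,\kappa=z_*\mathbb EF+O(\delta\|F\|_\infty),\tag{12}$$
and the same holds with $F(h')$. For $0\le F\le1$ we also have
$$\sum F(h)e^{x/2}|\kappa|\le p\,\mathbb EF+C\delta,\qquad\sum F(h')e^{-x/2}|\kappa|\le q\,\mathbb EF+C\delta.\tag{13}$$
For the first bound, apply (2) to $a=X_{A_1}\sqrt{F(H)}$ and $b=X_{B_1}\sqrt{F(H')}$. Then $\|a\xi\|^2=\langle\xi|F(H)(X^*X)_{A_1}|\xi\rangle$, and similarly for $b$. Equation (4) evaluates both. For the second bound, reverse the order of the factors in $a$ and $b$.

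*Step 1: near-saturation.* Let $u(h)=1/\cosh(h/R)$ and $g(h)=\int_0^hu$. Define
$$\bar u=\sqrt{u(h)u(h')},\qquad\tilde x=x-\ln u(h')+\ln u(h).$$
Then $\bar ue^{\tilde x/2}=u(h)e^{x/2}$ and $\bar ue^{-\tilde x/2}=u(h')e^{-x/2}$.

We have $|(\ln u)'|\le1/R$ and $|u''|\le R^{-2}$. So the geometric, logarithmic and arithmetic means of $u(h),u(h')$ differ by $O(x^2/R^2)$. Together with the trapezoid rule, this gives
$$\bar u\,(\tilde x-2s)=[g(h')-g(h)]-[u(h')-u(h)]-s[u(h')+u(h)]+O\big((1+|x|^3)R^{-2}\big).$$
Sum this against $\mathrm{Re}\,\kappa$, using (12), $|g|\le CR$ and Lemma 6. Then add the bounds (13) for $F=u$, with weights $\alpha_\pm$. Since $\alpha_+p+\alpha_-q=2sz_*$, the terms in $\mathbb Eu$ cancel, leaving
$$\sum\bar u\,\Gamma(\tilde x,\vartheta)|\kappa|\le C\eta.\tag{14}$$

*Step 2: functions that vanish at the zeros of $\Gamma$.* Define $a_0,a_1$ by $a_0-a_1x_1=e^{x_1/2}$ and $a_0-a_1x_2=-e^{x_2/2}$. Then $a_1>0$, and integrating against $\nu_*$ gives $a_0z_*=p$. Let $\Psi$ be either of
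$$\Psi_1=e^{x/2}-(a_0-a_1x)\vartheta,\qquad\Psi_2=(x-x_1)(x-x_2)\vartheta .$$
Both vanish at the zeros of $\Gamma$. The function $\Gamma$ grows at least quadratically near its zeros and like $e^{|x|/2}$ at infinity. Therefore $\Psi^2\le Ce^{|x|/2}\Gamma$. Cauchy–Schwarz, (2) and (14) give
$$\sum\bar u\,|\Psi(\tilde x,\vartheta)||\kappa|\le C\sqrt\eta .$$
The exponential parts of $\bar u\Psi(\tilde x,\vartheta)$ and $u(h)\Psi(x,\vartheta)$ agree. Their polynomial parts differ by $O((1+|x|^3)/R)$. Hence
$$\sum u(h)\,|\Psi(x,\vartheta)||\kappa|\le C\sqrt\eta.\tag{15}$$

*Step 3: testing at scale $w$.* Let $F(h)=\frac12u(h)(1-\tanh(h/w))$. Then $0\le F\le u$, $|F'|\le Cu/w$ and $|F''|\le Cw^{-2}$, and $F$ has an antiderivative bounded by $CR$. Put $J=\sum F(h)\,x\,\mathrm{Re}\,\kappa$. Equations (12), (13) and (15) for $\Psi_1$ give
$$J\ge-C\sqrt\eta .$$

Next apply both forms of (12) to the antiderivative of $F$, and also to $F$. Subtracting the two forms and expanding in $x$ gives
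$$J+\tfrac12\sum F'(h)x^2\,\mathrm{Re}\,\kappa=O(R\delta+w^{-2}),\qquad\sum F'(h)x\,\mathrm{Re}\,\kappa=O(\delta+w^{-2}).$$
Substitute $x^2=(x-x_1)(x-x_2)+(x_1+x_2)x-x_1x_2$ into the first relation. Using the second relation, (15) for $\Psi_2$, and (12), we obtain
$$J=\tfrac12x_1x_2z_*\,\mathbb EF'+O(\sqrt\eta+w^{-2}).$$
Here $x_1x_2>0$. Also $\mathbb EF'\le1/R-c\beta/w$, because $\Pr[|H|\le w]\ge\beta$. Comparing the two estimates for $J$ yields
$$\frac1w\le C\Big(\sqrt{Lw\delta}+\frac1{Lw}+\frac1{w^2}\Big).$$
Choose $L$ and $w_0$ large enough to absorb the last two terms. Then $w^3\ge c\sqrt n$. Since $w\le Q_\varepsilon(\rho_{z_*},n)+O(1)$, the claim follows. ∎

## VI. Conclusion and Outlook

We have given an operational meaning to quantum maximal correlation above one, and we have shown that the square-root law for dilution fails for mixed states. Specifically:

1. The cost of any finite-dimensional state is zero or divergent, and $\mu_f>1$ certifies divergence (Theorem 13).
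2. A full-rank state costs $\Theta(\sqrt n)$ or $O(n^{1/4})$, according to its modular order (Theorem 12).
3. Divergent costs below any prescribed power of $n$ occur on open sets of two-qubit states (Corollary 18).
4. An explicit two-qubit state has polynomial cost strictly below $\sqrt n$ (Theorem 17).

Two questions remain.

- **Does a full-rank state of finite modular order $k$ cost $\Theta(n^{1/2k})$?** We prove the matching lower bound only for $k=1$. The proof of Theorem 13 gives no rate, and even for $\rho_{z_*}$ our exponents $1/6$ and $1/4$ do not meet.
- **For which states do the coefficients detect every nonzero cost?** The condition that $\mu_{HM}>1$ on some tensor power is sufficient in general. We have shown it to be necessary for the family (1), and we do not claim this for all states.

## Appendix: Technical Lemmata

### A. Proof of Lemma 10

Let $D$ be the Schmidt rank of $\Omega$ and $K$ its spread. Let $\omega_j$ and $\lambda_j$ be the Schmidt probabilities of $\Omega$ and $\xi$ in decreasing order. Then $\omega_j\le K/D$, and von Neumann's trace inequality gives $\gamma\le\sum_{j\le D}\sqrt{\lambda_j\omega_j}$.

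Terms with $\lambda_j<\delta^2/D$ contribute at most $\delta$, by Cauchy–Schwarz. Terms with $\lambda_j>K/(\delta^2D)$ satisfy $\omega_j\le\delta^2\lambda_j$, so they also contribute at most $\delta$. By Cauchy–Schwarz again, the remaining $\lambda_j$ sum to at least $(\gamma-2\delta)^2$. Their logarithms lie in an interval of length $\ln(K/\delta^4)$. ∎

### B. Proof of Lemma 15

*Convergence.* Fix $n$ and a cut $S$. Extend the Schmidt vectors to orthonormal bases, assigning $\lambda=0$ to the new vectors. With the convention $0/0=0$, define
$$\mathbf R_S|j\rangle|l\rangle=\frac{\lambda_l}{\lambda_j+\lambda_l}\,|j\rangle|l\rangle .$$
Optimizing each matrix entry separately shows that
$$\langle v|\mathbf R_S|v\rangle=\sup_a\big\{2\,\mathrm{Re}\langle v|a\xi_n\rangle-\|a\xi_n\|^2-\|a^*\xi_n\|^2\big\},$$
where $a$ ranges over Alice's operators at cut $S$. Enlarging $S$ shrinks this range. So the $\mathbf R_m$ form a decreasing sequence of positive contractions on $\mathcal H$, and they converge strongly.

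Let $\tilde\phi(r)=\phi\big(\ln\frac r{1-r}\big)$, extended by zero to a continuous function on $[0,1]$. Then $a^m\xi=\tilde\phi(\mathbf R_m)X_i\xi$, which converges by polynomial approximation of $\tilde\phi$. The same holds for $b^m\xi$. If $\tilde b^m$ is the mirror of $b^m$, then for $m'\ge m$,
$$a^{m'}b^{m'}\xi-a^mb^m\xi=a^{m'}(b^{m'}-b^m)\xi+\tilde b^m(a^{m'}-a^m)\xi .$$
So $a^mb^m\xi$ converges as well.

*Commutation.* Put
$$e_m(\phi)=\|(a^{m+1}-a^m)\xi\|+\|(a^{m+1}-a^m)^*\xi\|,$$
which tends to zero. Let $\hat a^m$ be $X_i(\phi)$ formed at the cut $\{i'\}\cup\{n-m+1,\dots,n\}$. It commutes with $Z_{i'}$. The symmetry exchanging pairs $i'$ and $n-m$ fixes $\xi$ and $a^m$, and maps $a^{m+1}$ to $\hat a^m$. Hence, for every operator $y$ of Bob at cut $m$,
$$|\langle y\xi|[a^m,Z_{i'}]\xi\rangle|=|\langle y\xi|[a^m-\hat a^m,Z_{i'}]\xi\rangle|\le e_m(\phi)\|y\|\|Z\|.$$
The left side is unchanged if $Z_{i'}$ is replaced with $\Pi Z_{i'}\Pi$.

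The unitary $e^{-itH_m}\otimes e^{itH_m'}$ fixes $\xi$. Conjugation by it maps $X_i^m(\phi)$ to $X_i^m(e^{-itx}\phi)$, and maps $y$ to another operator of Bob with the same norm. The integral formula for $b^m$ therefore gives
$$|\langle y\xi|[a^m,b^m]\xi\rangle|\le\|y\|\|Z\|\int|\hat\psi(t)|\,e_m(e^{-itx}\phi)\,dt .$$
We derive this at each finite $n$ first. There $e_m(e^{-itx}\phi)$ is bounded and Lipschitz in $t$, uniformly in $n$ and $m$, so the ultralimit passes through the integral. The integral tends to zero as $m\to\infty$, by dominated convergence.

Finally, take $y=[\tilde b^m,\tilde a^m]$, the commutator of the two mirrors. This operator is uniformly bounded and satisfies $y\xi=[a^m,b^m]\xi$. Hence $\|[a^m,b^m]\xi\|^2\to0$. ∎
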